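# A Simple Local Search Algorithm for Maximum Triangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum triangle packing problem in complete graphs with nonnegative edge weights. Chen, Tanahashi, and Wang stated that a randomized polynomial-time algorithm achieves an expected ratio of about $0.5257(1-\epsilon)$ for every constant $\epsilon>0$. We give a short, self-contained proof of a stronger statement: repeatedly repartitioning at most seven triangles achieves a ratio of $\frac{9}{17}(1-\epsilon)$, where $\frac{9}{17}>0.5294$, deterministically and in polynomial time. Better ratios follow from much longer arguments for weighted 3-set packing, so our contribution is the simplicity of the proof.

## 1 Introduction

An instance of the *maximum triangle packing problem* (MTP) is a complete graph on $n$ vertices with nonnegative edge weights, where $n$ is divisible by 3. The task is to split the vertices into triples so that the edges inside the triples are as heavy as possible in total. The problem is NP-hard [7] and MAX SNP-hard [9].

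Hassin and Rubinstein [8] designed a randomized algorithm for MTP based on cycle covers. They first announced an expected ratio of $\frac{89}{169}(1-\epsilon)$ and later corrected it to $\frac{43}{83}(1-\epsilon)$. Chen, Tanahashi, and Wang [4] refined this algorithm. Their main theorem asserts that, for every constant $\epsilon>0$, a randomized polynomial-time algorithm achieves an expected ratio of

$$\frac{187+320p}{347+640p}\,(1-\epsilon)>\frac{88.85}{169}\,(1-\epsilon),$$

where $p$ is a specific constant with $0.276<p<0.277$. An erratum [5] to the journal version lowered the constant to about $0.523$, and van Zuylen [13] derandomized the algorithm. The statement we prove implies the original, higher bound of [4].

MTP is also a special case of weighted 3-set packing, and the bound of [4] follows from later work on that problem. Thiery and Ward [11] obtained the ratios $1/1.811$ and $1/1.786$, and Thiery [10] approached $1/\sqrt3$. Recent preprints give $1/1.6908$ (Tong and Xu [12]) and $1/(\frac32+\epsilon)$ (Wang, Yu, and Yu [14]). The simplest earlier proof of the bound that we know is the $1/1.811$ analysis in [11]. It starts from Berman's squared-weight local search [2] and tracks two kinds of slack in Berman's inequalities. It then decomposes an auxiliary exchange graph into stars, bounds the slack by an induction on trees, and balances this against a separate bound for isolated vertices.

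In this paper, we show that ordinary local search, with the original weights, achieves a ratio of $\frac9{17}(1-\epsilon)$ for MTP. The proof consists of one exchange inequality and one summation. It uses no cycle covers, probabilities, modified weights, or auxiliary graphs, and it relies on no earlier result. Unlike the set packing arguments, it needs the weight of a triple to be the sum of its edge weights. The running time is $O(n^8)$ for fixed $\epsilon$, with a large hidden constant, so we claim no gain in speed.

## 2 Basic Definitions

Fix an instance with vertex set $V$, where $|V|=n\ge3$. A *triangle* is a set of three vertices, and an *edge* is a set of two. A *triangle packing* of a set $U\subseteq V$ is a partition of $U$ into triangles. A *matching* is a family of disjoint edges. Two sets *meet* if they have a common vertex.

For $U\subseteq V$, let $w(U)$ be the total weight of the edges with both endpoints in $U$. In particular, $w(U)=0$ if $|U|\le1$. For a family $F$ of edges or triangles, let $w(F)=\sum_{U\in F}w(U)$. We fix a maximum-weight triangle packing $\mathcal{O}pt$ of $V$.

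## 3 Sketch of Local Search for Set Packing

This section gives motivation and credit. The proofs do not depend on it.

A local search for set packing inserts a few disjoint sets and discards all current sets that meet them. Arkin and Hassin [1] showed that, with arbitrary weights on triples and exchanges of bounded size, local optimality for the original weights guarantees no ratio above $\frac12$. Chandra and Halldórsson [3] and Berman [2] used *claw* exchanges, in which all inserted sets meet one current set. We use claws too and, as in [3], choose a best available exchange.

In MTP, however, a triangle that loses one vertex still contains an edge, and this edge can be reused. Take a current triangle $A$ and insert the triangles of $\mathcal{O}pt$ that meet it. If there are no further overlaps, we gain 9 edges and break 7 triangles, which contain 21 edges. The six broken triangles other than $A$ each leave one edge behind. Their twelve remaining vertices form four new triangles, which can hold the four heaviest of these edges. So we trade 17 edges for 9, which explains our ratio.

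Completing the heaviest edges of a matching to triples is a standard device. Taking into account the pairs left over by an exchange is reminiscent of the semi-local optimization of Duh and Fürer [6] for set cover.

## 4 The Algorithm

A *move* on a triangle packing $P$ of $V$ removes at most seven triangles and adds an arbitrary triangle packing of the vertices they covered. Given $0<\epsilon<1$, the algorithm is as follows.

1. Let $P$ be any triangle packing of $V$.
2. Repeat $t=\lceil \frac n3\ln\frac1\epsilon\rceil$ times: try all moves on $P$, and perform one that increases $w(P)$ the most. (*Comment:* There are $O(n^7)$ moves, since a set of at most 21 vertices has a bounded number of triangle packings.)
3. Output $P$.

To study one round of Step 2, fix a triangle packing $P$ of $V$, and let $\delta$ be the largest increase in weight achieved by a move on $P$. A move may leave $P$ unchanged, so $\delta\ge0$.

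The first lemma says how much of the leftover edges we can reuse.

**Lemma 1.** *Let $U\subseteq V$ have size divisible by 3, and let $M$ be a matching with all endpoints in $U$. Then $U$ has a triangle packing of weight at least $\frac23w(M)$.*

*Proof.* Let $|U|=3k$ and $h=\min\{k,|M|\}$. Since $2|M|\le3k$, we have $h\ge\frac23|M|$. Hence the $h$ heaviest edges of $M$ weigh at least $\frac23w(M)$. Put them into $h$ different groups out of $k$, and fill all groups up to size 3 with the other vertices of $U$. □

Accordingly, we define the *cost* of taking a vertex $v$ out of its triangle $B\in P$ as

$$c(v)=w(B)-\tfrac23\,w(B\setminus\{v\}).$$

For $X\subseteq V$, let $c(X)=\sum_{v\in X}c(v)$. As $v$ ranges over $B$, the set $B\setminus\{v\}$ ranges over the three edges of $B$. Therefore

$$c(B)=3w(B)-\tfrac23w(B)=\tfrac73w(B), \tag{1}$$

and for any two distinct vertices $u,v\in B$,

$$c(u)+c(v)\ge2w(B)-\tfrac23w(B)\ge w(B). \tag{2}$$

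The next lemma bounds the gain from inserting some optimal triangles.

**Lemma 2.** *Let $Q\subseteq\mathcal{O}pt$, and suppose that the union $S$ of the triangles in $Q$ meets at most seven triangles of $P$. Then*

$$w(Q)-c(S)+\frac43\sum_{B\in P,\ B\subseteq S}w(B)\ \le\ \delta .$$

*Proof.* Let $R$ be the family of triangles of $P$ that meet $S$, and let $U$ be the set of their vertices outside $S$. Then $|U|=3|R|-3|Q|$. The sets $B\setminus S$ with $B\in R$ are disjoint and have size at most 2. Those of size 2 form a matching, and the others have weight 0. By Lemma 1, $U$ has a triangle packing of weight at least $\frac23\sum_{B\in R}w(B\setminus S)$. Replacing $R$ by this packing together with $Q$ is a move. Hence

$$\delta\ \ge\ w(Q)-\sum_{B\in R}\Big(w(B)-\tfrac23w(B\setminus S)\Big).$$

Consider the term of the sum that belongs to $B$.

- If $|B\cap S|=1$, it equals $c(B\cap S)$ by definition.
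- If $|B\cap S|=2$, it equals $w(B)$, which is at most $c(B\cap S)$ by (2).
- If $B\subseteq S$, it equals $w(B)=c(B\cap S)-\frac43w(B)$ by (1).

The sets $B\cap S$ with $B\in R$ partition $S$, so the lemma follows. □

## 5 Analysis of the Approximation Ratio

We keep $P$, $\delta$, and $c$ as in Section 4, and add up instances of Lemma 2.

**Lemma 3.** $3w(\mathcal{O}pt)-\frac{17}{3}w(P)\le n\delta$.

*Proof.* For $T\in\mathcal{O}pt$, let $x(T)=w(T)-c(T)$. Both $\mathcal{O}pt$ and $P$ partition $V$, so (1) gives

$$\sum_{T\in\mathcal{O}pt}x(T)=w(\mathcal{O}pt)-\tfrac73w(P). \tag{3}$$

For $A\in P$, let $Q_A$ be the family of triangles of $\mathcal{O}pt$ that meet $A$. There are at most three of them. Their union consists of $A$ and at most six other vertices, and hence meets at most seven triangles of $P$. Since weights are nonnegative, Lemma 2 with $Q=Q_A$ yields

$$\sum_{T\in Q_A}x(T)+\tfrac43w(A)\le\delta. \tag{4}$$

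Likewise, for each $T\in\mathcal{O}pt$, Lemma 2 with $Q=\{T\}$ yields

$$x(T)\le\delta. \tag{5}$$

Sum (4) over all $A\in P$. Each $x(T)$ then occurs once for every triangle of $P$ that meets $T$, that is, one, two, or three times. For each $T$, add at most two copies of (5) so that $x(T)$ occurs exactly three times. We have added at most $\frac n3+\frac{2n}3=n$ inequalities, and $\delta\ge0$. Thus

$$3\sum_{T\in\mathcal{O}pt}x(T)+\tfrac43w(P)\le n\delta .$$

Substituting (3) completes the proof. □

It remains to apply the usual convergence argument for best improvements. Let $g=\frac9{17}w(\mathcal{O}pt)-w(P)$. Multiplying Lemma 3 by $\frac3{17}$ gives $g\le\frac{3n}{17}\delta\le\frac n3\delta$. So a round of Step 2 replaces $g$ by $g-\delta\le(1-\frac3n)g$. Initially $g\le\frac9{17}w(\mathcal{O}pt)$. Since $1-\frac3n\ge0$, after $t$ rounds we have

$$g\ \le\ \Big(1-\frac3n\Big)^t\cdot\frac9{17}\,w(\mathcal{O}pt)\ \le\ e^{-3t/n}\cdot\frac9{17}\,w(\mathcal{O}pt)\ \le\ \epsilon\cdot\frac9{17}\,w(\mathcal{O}pt).$$

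Each round takes $O(n^7)$ additions and comparisons of sums of edge weights. This establishes our result.

**Theorem 1.** *For every $0<\epsilon<1$, the deterministic algorithm of Section 4 achieves a ratio of $\frac9{17}(1-\epsilon)$ for* MTP*, using $O(n^7\lceil n\ln\frac1\epsilon\rceil)$ arithmetic operations.*

The main theorem of [4] follows, with neither randomization nor the factor $1-\epsilon$.

**Corollary 1.** *There is a deterministic $O(n^8)$-time algorithm for* MTP *whose ratio exceeds $\frac{89}{169}$, and hence exceeds $\frac{187+320p}{347+640p}$ for the constant $p$ of* [4].

*Proof.* With $\epsilon=\frac1{200}$, Theorem 1 gives the ratio $\frac{1791}{3400}>\frac{89}{169}$. The function

$$\frac{187+320p}{347+640p}=\frac12+\frac{27}{2(347+640p)}$$

is decreasing for $p\ge0$ and equals $\frac{89}{169}$ at $p=\frac14$. The constant $p$ of [4] is larger than $\frac14$. □

## References

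1. Arkin, E.M., Hassin, R.: On Local Search for Weighted $k$-Set Packing. Mathematics of Operations Research 23, 640–648 (1998)
2. Berman, P.: A $d/2$ Approximation for Maximum Weight Independent Set in $d$-Claw Free Graphs. In: SWAT 2000. LNCS, vol. 1851, pp. 214–219. Springer (2000)
3. Chandra, B., Halldórsson, M.M.: Greedy Local Improvement and Weighted Set Packing Approximation. Journal of Algorithms 39, 223–240 (2001)
4. Chen, Z.-Z., Tanahashi, R., Wang, L.: An Improved Randomized Approximation Algorithm for Maximum Triangle Packing. In: AAIM 2008. LNCS, vol. 5034, pp. 97–108. Springer (2008)
5. Chen, Z.-Z., Tanahashi, R., Wang, L.: Erratum to "An Improved Randomized Approximation Algorithm for Maximum Triangle Packing". Discrete Applied Mathematics 158, 1045–1047 (2010)
6. Duh, R., Fürer, M.: Approximation of $k$-Set Cover by Semi-local Optimization. In: STOC 1997, pp. 256–264 (1997)
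7. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, New York (1979)
8. Hassin, R., Rubinstein, S.: An Approximation Algorithm for Maximum Triangle Packing. Discrete Applied Mathematics 154, 971–979 (2006). Erratum: ibid., 2620
9. Kann, V.: Maximum Bounded 3-Dimensional Matching Is MAX SNP-Complete. Information Processing Letters 37, 27–35 (1991)
10. Thiery, T.: Approximation Algorithms for Independence Systems. Ph.D. thesis, Queen Mary University of London (2023)
11. Thiery, T., Ward, J.: An Improved Approximation for Maximum Weighted $k$-Set Packing. In: SODA 2023. arXiv:2301.07537
12. Tong, W., Xu, Y.: Breaking the $\sqrt3$ Barrier for Maximum Weighted 3-Set Packing. arXiv:2610.10036 (2026)
13. van Zuylen, A.: Deterministic Approximation Algorithms for the Maximum Traveling Salesman and Maximum Triangle Packing Problems. Discrete Applied Mathematics 161, 2142–2157 (2013)
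14. Wang, C., Yu, D., Yu, W.: A $(3/2+\varepsilon)$-Approximation for Weighted 3-Set Packing. arXiv:2611.28541 (2026)
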